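\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\begin{frontmatter}
\title{A short proof of a Bernstein type inequality for a supercritical
branching process in a random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a branching process $\{Z_n, n\ge0\}$ in an i.i.d.\ random environment,
in which every individual has at least one child and the logarithm of the mean
offspring number has finite positive variance. When this logarithm satisfies
Bernstein's condition, Xu obtained a Bernstein type bound for the upper tail of
$\ln(Z_{n_0+n}/Z_{n_0})$. We prove that bound, with smaller constants, from one
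application of Markov's inequality and a geometric series. The same method
sharpens Xu's bounds for the cases where the logarithm has a semi-exponential
moment or is bounded from above.
\end{abstract}

\begin{keyword}
Bernstein's inequality; Branching processes; Random environment
\MSC primary 60J80; 60K37; secondary 60E15
\end{keyword}
\end{frontmatter}

\section{Introduction}

In a branching process in a random environment (BPRE), a model due to Smith and
Wilkinson \cite{SW}, the offspring law is drawn afresh in each generation. Let
$\xi=(\xi_0,\xi_1,\dots)$ be an i.i.d.\ sequence, each $\xi_n$ specifying a law
$\{p_i(\xi_n): i\ge0\}$ on the non-negative integers, and put
\[
Z_0=1,\qquad Z_{n+1}=\sum_{i=1}^{Z_n}N_{n,i},\quad n\ge0.
\]
Given $\xi$, the $N_{n,i}$ are independent, and $N_{n,i}$ follows the law
specified by $\xi_n$. We write $\PP_\xi,\E_\xi$ for the quenched probability and
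expectation (given $\xi$), and $\PP,\E$ for the annealed ones. Let
$m_n=\sum_i i\,p_i(\xi_n)$. The i.i.d.\ variables $X_i=\ln m_{i-1}$, $i\ge1$, are
the steps of the associated random walk. Set
\[
X=X_1,\qquad \mu=\E X,\qquad \sigma^2=\E(X-\mu)^2.
\]
Our standing assumptions are those of Xu \cite{Xu}:
\[
p_0(\xi_0)=0\quad\text{a.s.}\qquad\text{and}\qquad 0<\sigma^2<\infty.
\]
In particular $Z_n\ge1$ and $\mu>0$, so the process is supercritical. We study
\[
Z_{n_0,n}=\frac{\ln(Z_{n_0+n}/Z_{n_0})-n\mu}{\sigma\sqrt n},
\qquad n_0\ge0,\ n\ge1.
\]

The asymptotic theory of deviations of $\ln Z_n$ includes the work of Bansaye and
Berestycki \cite{BB}, Huang and Liu \cite{HL}, Grama et al.\ \cite{GLM}, and
Buraczewski and Dyszewski \cite{BD}. For fixed $n$, Ye \cite{Ye} estimated the far
upper tail when $X$ is bounded, and Xu \cite{Xu} gave inequalities under several
moment conditions on $X$. The leading one \cite[Theorem 2.1]{Xu} says that, under
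Bernstein's condition \eqref{cond} below with constant $H$,
\begin{equation}\label{xu}
\PP(Z_{n_0,n}\ge x)\le
2\exp\bigg\{-\frac{x^2}{2\big(1+6(1+H)\frac{x}{\sigma\sqrt n}\big)}\bigg\},
\qquad x>0.
\end{equation}
Xu's proof uses a union bound to share the deviation between the random walk and
the logarithm of the normalized population size. The shares are chosen
differently for $x$ below and above $\sigma\sqrt n/2$. This leaves four
probabilities. Two are estimated by the classical Bernstein inequality and two by
Markov's inequality, and each estimate is then compared with the target bound.

The aim of this note is to prove \eqref{xu} without splitting the event,
distinguishing ranges of $x$, or quoting an inequality for independent sums. We
apply Markov's inequality once, under the quenched law, and use
\[
q\le q^\lambda\qquad(0\le q\le1,\ 0<\lambda\le1)
\]
before averaging over the environment. This gives exactly the exponential
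Chebyshev bound of the random walk with parameter $\lambda$, and one formula for
$\lambda$ serves for all $x$.

The ingredients are classical. Raising a conditional probability to a power in
$(0,1]$ before averaging is Gallager's device in coding theory \cite{Gal}. For
$n_0=0$ the resulting bound also follows from the known inequality
$\E Z_n^\lambda\le(\E m_0^\lambda)^n$, $0<\lambda\le1$; see Step 1 in the proof
of Proposition 3.1 in the arXiv version of \cite{BD}, and compare the proof of
\cite[Theorem 1.3]{HL}. The series estimate and the choice of $\lambda$ come from
the usual proof of Bernstein's inequality \cite{Bern,Ben}. Our contribution is
the observation that the restriction $\lambda\le1$ costs only the replacement of
$H$ by $\max(1,H)$, so that these tools give \eqref{xu} directly.

Section 2 states the results, Section 3 derives confidence intervals, and
Section 4 contains the proofs.

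\section{Main results}

Throughout, the standing assumptions are in force, and the integers $n_0\ge0$ and
$n\ge1$ are arbitrary.

\subsection{Bernstein's inequality}

Our main theorem has the same hypothesis as \cite[Theorem 2.1]{Xu}.

\begin{theorem}\label{main}
Suppose that, for some constant $H>0$,
\begin{equation}\label{cond}
\E(X-\mu)^k\le\frac12\,k!\,H^{k-2}\sigma^2\qquad\text{for every integer }k\ge2,
\end{equation}
and let $K=\max(1,H)$. Then, for every $x>0$,
\begin{equation}\label{bern}
\PP(Z_{n_0,n}\ge x)\le
\exp\bigg\{-\frac{x^2}{2\big(1+K\frac{x}{\sigma\sqrt n}\big)}\bigg\}.
\end{equation}
\end{theorem}

Since $K\le6(1+H)$, this implies \eqref{xu}, even without the prefactor $2$. For
$H\ge1$, the right-hand side of \eqref{bern} is Bernstein's bound for the random
walk itself.

One cannot replace $K$ by $H$ in general. Let $0<\varepsilon<1/2$, and let the
environment choose with equal probabilities between the two laws
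$p_3=\frac12\pm\varepsilon$, $p_1=1-p_3$. Then $m_0=2(1\pm\varepsilon)$,
$\mu<\ln2$ and $|X-\mu|=\sigma=\frac12\ln\frac{1+\varepsilon}{1-\varepsilon}$, so
\eqref{cond} holds with $H=\sigma$. For $x_\varepsilon=\sigma^{-1}\ln(3/2)$,
\begin{equation}\label{ex}
\PP(Z_{0,1}\ge x_\varepsilon)\ge\PP(Z_1=3)=\frac12.
\end{equation}
As $\varepsilon\to0$ we have $x_\varepsilon\to\infty$, so the proposed bound
$\exp\{-x_\varepsilon^2/(2+2x_\varepsilon)\}$ tends to $0$.

\subsection{Semi-exponential inequality}

The next two theorems are further uses of the method and are not needed for
Theorem \ref{main}.

\begin{theorem}\label{semi}
Let $0<\alpha<1$, and suppose that
\[
u:=\sigma^{-2}\,\E\big[(X-\mu)^2\exp\{((X-\mu)^+)^\alpha\}\big]<\infty.
\]
Then, for every $x>0$,
\[
\PP(Z_{n_0,n}\ge x)\le
2\exp\bigg\{-\frac{x^2}{2\big(u+(\sigma\sqrt n)^{-\alpha}x^{2-\alpha}\big)}\bigg\}.
\]
\end{theorem}

In \cite[Theorem 2.2]{Xu} the prefactor is $3$ and the constant in the
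denominator is $8$. The bound above matches the one for independent sums, due to
Fan et al.\ \cite{FGL}, on which Xu's proof relies.

\subsection{Hoeffding type bound}

\begin{theorem}\label{hoef}
Suppose that $X\le\mu+H$ a.s.\ for some constant $H>0$. With
$h(s)=(1+s)\ln(1+s)-s$, put
\[
B_n(x)=\exp\bigg\{-\frac{n\sigma^2}{H^2}\,
h\Big(\frac{Hx}{\sigma\sqrt n}\Big)\bigg\}.
\]
Then $\PP(Z_{n_0,n}\ge x)\le B_n(x)$ for $0<x\le\sigma\sqrt n$, and
\[
\PP(Z_{n_0,n}\ge x)\le\max\big\{B_n(x),\ e^{-x\sigma\sqrt n/2}\big\}
\qquad\text{for every }x>0.
\]
\end{theorem}

Here $B_n(x)$ is Bennett's bound \cite{Ben} for the random walk. The
corresponding term in \cite[Theorem 2.5]{Xu} is the larger quantity $B_n(x/2)$,
once a factor $\sigma\sqrt n$ missing from the printed exponent is restored.

\subsection{On the remaining bounds}

We do not revisit the von Bahr--Esseen and Rio type bounds of \cite{Xu}, whose
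proofs already involve no case distinction. The Fuk--Nagaev type bound
\cite[Theorem 2.3]{Xu} does not hold as stated. Its right-hand side is
$e^{-x^2/(2V^2)}+C_p\,n^{-(p-2)/2}x^{-p}$, where $V$ and $C_p$ depend only on $p$
and $\E|(X-\mu)/\sigma|^p$. In the example above this moment equals $1$. The bound
at $n=1$, $x=x_\varepsilon$ therefore tends to $0$ with $\varepsilon$, contrary to
\eqref{ex}.

\section{Application to confidence intervals}

Inverting \eqref{bern} gives a lower confidence limit for $\mu$ and an upper
prediction limit for $Z_{n_0+n}$.

\begin{proposition}
Suppose that \eqref{cond} holds. For $0<\delta<1$, put $L=\ln(1/\delta)$ and
\[
\Delta_n=\frac{KL}{n}+\sqrt{\frac{K^2L^2}{n^2}+\frac{2\sigma^2L}{n}}.
\]
With probability at least $1-\delta$, the two equivalent inequalities
\[
\mu\ge\frac1n\ln\frac{Z_{n_0+n}}{Z_{n_0}}-\Delta_n
\qquad\text{and}\qquad
Z_{n_0+n}\le Z_{n_0}\,e^{n(\mu+\Delta_n)}
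\]
are satisfied.
\end{proposition}

\noindent\textit{Proof.} We have $n\Delta_n^2=2L(\sigma^2+K\Delta_n)$. Hence the
right-hand side of \eqref{bern} at $x=\Delta_n\sqrt n/\sigma$ equals
$e^{-L}=\delta$. \hfill$\square$

\medskip
Propositions 3.1 and 3.3 of \cite{Xu} have $6(1+H)$ and $\ln(2/\delta)$ in place
of $K$ and $L$.

\section{Proofs of the theorems}

Fix $x>0$ and write
\[
t=x\sigma\sqrt n,\qquad \eta=X-\mu,
\]
\[
Y=\ln\frac{Z_{n_0+n}}{Z_{n_0}}-n\mu,\qquad
T=\sum_{i=1}^n(X_{n_0+i}-\mu).
\]
Then $\{Z_{n_0,n}\ge x\}=\{Y\ge t\}$, and $T$ is a function of $\xi$ that is a sum
of $n$ independent copies of $\eta$. Iterating
$\E_\xi[Z_{j+1}\mid Z_0,\dots,Z_j]=m_jZ_j$ gives
$\E_\xi[Z_{n_0+n}/Z_{n_0}]=m_{n_0}\cdots m_{n_0+n-1}$, that is,
$\E_\xi e^Y=e^T$. A probability is at most $1$, so Markov's inequality yields
\begin{equation}\label{key}
\PP_\xi(Y\ge t)\le\PP_\xi(Y\ge t)^\lambda\le e^{\lambda(T-t)},
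\qquad 0<\lambda\le1.
\end{equation}

\subsection{Proof of Theorem \ref{main}}

Take $\lambda=t/(n\sigma^2+Kt)$, so that $0<\lambda<1/K\le1$ and
$\sigma^2\lambda/(1-K\lambda)=t/n$. By $\E\eta=0$, \eqref{cond} and $H\le K$,
\[
\E e^{\lambda\eta}=1+\sum_{k\ge2}\frac{\lambda^k\,\E\eta^k}{k!}
\le1+\frac{\sigma^2\lambda^2}{2(1-K\lambda)}=1+\frac{\lambda t}{2n}.
\]
Termwise integration is valid because $e^{\lambda|\eta|}\le2\cosh(\lambda\eta)$,
which is integrable by \eqref{cond} for even $k$. Averaging \eqref{key} over the
environment, we obtain
\[
\PP(Y\ge t)\le e^{-\lambda t}\Big(1+\frac{\lambda t}{2n}\Big)^n
\le e^{-\lambda t/2}
=\exp\bigg\{-\frac{t^2}{2(n\sigma^2+Kt)}\bigg\}.
\]
As $t=x\sigma\sqrt n$, this is \eqref{bern}. \hfill$\square$

\subsection{Proof of Theorem \ref{semi}}

We combine \eqref{key} with the usual truncation argument (cf.\ \cite{Nag,FGL}).
Let $a=u\sigma^2$ and $\lambda=t/(na+t^{2-\alpha})$, so that $na\lambda\le t$ and
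$\lambda\le t^{\alpha-1}$. The claim reads $\PP(Y\ge t)\le2e^{-\lambda t/2}$. Since
$2e^{-1/2}>1$, we may assume $\lambda t\ge1$. Then $t^\alpha\ge1$, and hence
$\lambda\le1$. Define $y\ge t$ by $y^{\alpha-1}=\lambda$. Using \eqref{key} on the
event that all summands of $T$ are at most $y$, and the bound $1$ elsewhere, we get
\begin{equation}\label{trunc}
\PP(Y\ge t)\le
e^{-\lambda t}\big(\E[e^{\lambda\eta};\,\eta\le y]\big)^n+n\,\PP(\eta>y).
\end{equation}
On $\{\eta\le y\}$ we have $\lambda\eta^+\le(\eta^+)^\alpha$. Together with
Taylor's bound $e^s\le1+s+\frac12s^2e^{s^+}$ and $\E[\eta;\,\eta\le y]\le0$, this
gives
\[
\E[e^{\lambda\eta};\,\eta\le y]\le1+\frac{a\lambda^2}{2}\le1+\frac{\lambda t}{2n}.
\]
So the first term in \eqref{trunc} is at most $e^{-\lambda t/2}$. For the second,
Markov's inequality and $y^\alpha=\lambda y\ge\lambda t$ give
\[
n\,\PP(\eta>y)\le\frac{na}{y^2}\,e^{-y^\alpha}
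\le\frac{e^{-\lambda t}}{\lambda t}\le e^{-\lambda t/2}.
\]
Adding the two terms proves the claim. \hfill$\square$

\subsection{Proof of Theorem \ref{hoef}}

We use Bennett's estimate \cite{Ben}. The function
$(e^s-1-s)/s^2=\int_0^1(1-r)e^{rs}\,dr$ is increasing, so $\eta\le H$ and
$\E\eta=0$ imply, for $\lambda>0$,
\[
\E e^{\lambda\eta}\le1+\frac{G(\lambda)}{n},\qquad\text{where}\quad
G(\lambda)=\frac{n\sigma^2}{H^2}\big(e^{\lambda H}-1-\lambda H\big).
\]
By \eqref{key}, $\PP(Y\ge t)\le e^{G(\lambda)-\lambda t}$ for $0<\lambda\le1$. Put
$\lambda_*=H^{-1}\ln\big(1+Ht/(n\sigma^2)\big)$. Then $G'(\lambda_*)=t$ and
$e^{G(\lambda_*)-\lambda_*t}=B_n(x)$.

If $\lambda_*\le1$, take $\lambda=\lambda_*$. This covers $x\le\sigma\sqrt n$,
because $\lambda_*\le t/(n\sigma^2)=x/(\sigma\sqrt n)$. If $\lambda_*>1$, take
$\lambda=1$. The power series of $G$ has non-negative coefficients and starts at
$\lambda^2$, so $2G(1)\le G'(1)\le G'(\lambda_*)=t$. Hence
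$\PP(Y\ge t)\le e^{-t/2}$. \hfill$\square$

\end{document}
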